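# A Sharp Randomness Threshold for Releasing Search Queries Privately

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Korolova, Kenthapadi, Mishra and Ntoulas publish the frequent queries of a search log under $(\epsilon,\delta)$-differential privacy by giving every count its own noise. We determine how far this randomness can be reduced. Fix $\epsilon,\delta>0$, a limit of $d$ queries per user and a frequency $K$ divisible by $d$, and let the number $m$ of possible queries grow. With $\log_2\log_2 m-\omega(1)$ random bits, an algorithm that publishes only real queries cannot guarantee a query of frequency $K$ a publication probability above $K\delta/d+o(1)$. One shared random threshold does as well with $\epsilon=0$. With $\log_2\log_2 m+\omega(1)$ bits, the best guarantee is within $o(1)$ of what unlimited randomness allows. The upper bound comes from a general theorem that reduces the randomness of any private algorithm on a finite record set, for inputs of unbounded size, while nearly preserving its privacy and prescribed utility statistics. We also prove a version for pure privacy, for bounded inputs and with constant-factor losses. Our constructions are not computationally efficient.

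## 1. INTRODUCTION

A search log can be published in a limited but provably private form. The algorithm of Korolova et al [13] keeps $d$ queries per user, adds Laplace noise to the frequency of each query, and publishes the queries whose noisy frequency passes a threshold. It never publishes a query that nobody posed. For $\epsilon\le1$ and $\delta\le\epsilon/2$, a threshold of $d+(d/\epsilon)\ln(d/2\delta)$ gives $(\epsilon,\delta)$-differential privacy.

The authors stress that every noisy count must use a fresh, independent draw. Their algorithm therefore consumes at least as many random numbers as the log has distinct queries.

The obvious economy is to draw one random threshold and use it for all queries. But an attacker who knows the other users' searches can then read the threshold off the output. To remain private, the threshold has to range over about $d/\delta$ values, so its dependence on $1/\delta$ goes from logarithmic to linear.

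Is this loss peculiar to the shared threshold, or does every algorithm with few random bits suffer it? We show that all of them do, up to about $\log\log m$ bits, and that a constant number of further bits removes the loss.

### 1.1 Contributions

**Lower bound:** For fixed parameters and $\log\log m-\omega(1)$ random bits, the shared threshold is asymptotically optimal, however large the fixed $\epsilon$ is. The bound behind this (Theorem 1) also covers published counts, expected numbers of bits, and $\delta=0$.

**Upper bound:** Take any private algorithm with countably many outputs, whose user records come from a finite set $X$. Choose $T$ bounded utility statistics for each log. At any fixed positive loss in $\epsilon$, $\delta$ and utility, $\log\log(|X|T)+O(1)$ random bits suffice, whatever the number of users (Theorem 2). The two bounds locate the transition for query selection up to an additive constant (Corollary 1).

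**Pure privacy:** At a factor of 5 in $\epsilon$, a similar reduction holds for $\delta=0$ and expected bits, on logs of bounded size (Theorem 3). For fixed $\epsilon\le1$ and $d$, and a size limit between $m^2$ and $2^m$ users, publishing $m$ counts, each within $\Theta(d/\epsilon)$ with probability $0.9$, takes $\Theta(\log\log m)$ expected bits.

## 2. RELATED WORK

Two lines of work meet here: private query selection and the randomness cost of privacy.

### 2.1 Selecting Queries Privately

The selection step of [13] is now called partition selection or set union. Gopi et al [10] improve it by weighting users' contributions. Desfontaines et al [5] find the optimal publication probabilities for $d=1$. These works do not restrict randomness.

### 2.2 Randomness in Differential Privacy

The closest work is by Canonne, Su and Vadhan [3]. They answer $c$ counting queries with $\log c+O(1)$ expected bits and error polynomial in $c$. They also prove that $\log c-O(1)$ bits are needed when $\epsilon$ and $\delta$ are polynomially small in $c$. Ghentiyala [7] gives an efficient algorithm based on a shared random shift, a device that we borrow. Ghentiyala et al [8] improve the accuracy attainable with $O(\log c)$ bits.

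Applied to $m$ query frequencies, these upper bounds are of order $\log m$, exponentially larger than ours. The lower bound of [3] lets one user change all the counts. Ours holds when a user changes a single count and $\epsilon$ is any constant. Balcer and Vadhan [1] reduce independence in order to represent private histograms compactly. Kalinin and Pagh [11] separate public from secret randomness.

Several of our tools are borrowed. Replacing a random seed by a short list of seeds is due to Newman [16], and Feldman and Talwar [6] use short seeds to compress local randomizers. Newman's union bound, taken over all logs of $n$ users, costs about $\log(n\log|X|)$ bits. Our main task is to remove this $n$. Lemma 2 is a variant of the Poisson private representation of Liu et al [14]. The overlapping windows of Lemma 3 resemble those of Nisan and Wigderson [17]. Confining failures to small clusters and repairing each separately is Beck's idea [2].

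## 3. PRIVACY AND RANDOMNESS DEFINITIONS

We write $\log$ for the base 2 logarithm and $v_+$ for $\max(v,0)$. A user's record lies in a finite set $X$ with $|X|\ge2$. A *log* is a vector $D\in\mathbb N^X$. Two logs are *neighbors* if one is obtained from the other by adding a user. An algorithm $A$ maps $D$ to a distribution $P_D$ on a countable set $Y$.

**Definition 1.** $A$ is $(\epsilon,\delta)$-differentially private if $P_D(S)\le e^\epsilon P_{D'}(S)+\delta$ for all neighbors $D,D'$ and all $S\subseteq Y$.

Algorithms read fair random bits one at a time and are otherwise computationally unrestricted.

For search logs there are $m\ge2$ possible queries, and a record is a multiset of at most $d$ of them. Thus $|X|\le(m+1)^d$. As in [13], $M(q,D)$ counts the occurrences of $q$, including repeats by one user. A *selector* always outputs a subset of $\{q:M(q,D)>0\}$.

**Definition 2.** Suppose each log has at most $T\ge1$ *tests*, which are functions $g:Y\to[0,1]$. An algorithm $A'$ is *$\eta$-faithful* to $A$ if $|\mathbb E g(A'(D))-\mathbb E g(A(D))|\le\eta$ for every log $D$ and every test $g$ of $D$.

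For example, a test may indicate that a given query is published, or that a given click count is within a given distance of its true value.

## 4. ALGORITHM FOR RELEASING DATA WITH FEW RANDOM BITS

We start from any private algorithm $A$, such as that of [13] with its counts rounded to integers, and transform it in three steps.

1. **Seeds:** Move almost all the randomness of $A$ into a seed $\sigma$ that need not be secret. What remains is a distribution $Q_D^\sigma$ that takes few bits to sample.
2. **Tables:** Encode the log as a binary string. Look at a random one of a few fixed windows of the string, and use its contents to look up $\sigma$ in a fixed table.
3. **Patches:** Some logs are *bad*, meaning that the seeds they look up are unrepresentative. Near each cluster of bad logs, use a separate list of seeds, called its patch.

**Algorithm 1** Release-With-Few-Bits

1. **Input:** a log $D$. The integers $W,L,G$, the windows $I_j$, the tables $F_j$ and the patches are fixed in advance.
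2. **Encode-Log:** Draw $u\in\{0,\dots,W-1\}$. Add $u$ to each coordinate of $D$ and divide by $W$. The quotients form the *box* of $D$. The remainders, written in unary, form $x\in\{0,1\}^{W|X|}$. Use the tables and patches belonging to $u$ and this box.
3. Draw $t\in\{0,\dots,W-1\}$, $j\in[L]$ and $l\in[G]$.
4. **Choose-Seed:** If $x$ is within Hamming distance $t$ of a cluster, let $\sigma$ be seed $(j,l)$ of its patch. Otherwise let $\sigma$ be seed $l$ of $F_j(x|_{I_j})$.
5. **Publish:** Output a sample from $Q_D^\sigma$.

We make two comments.

(1) The draws in Lines 2 and 3 are uniform and independent. The tables and patches may be made public.

(2) The tables are exponentially large, and we prove only that suitable ones exist.

## 5. RANDOMNESS GUARANTEES

**THEOREM 1.** *Let $A$ be $(\epsilon,\delta)$-differentially private on search logs, with $\epsilon,\delta\ge0$. Let $k\ge1$ be an integer and $\gamma\in(0,1)$. Suppose each query $q$ has an event $E_q\subseteq Y$ with $P_D(E_q)\le p_0$ when $M(q,D)=0$, and $P_D(E_q)\ge p_1$ when $M(q,D)=kd$. Then on some log, with probability at least $p_1-p_0-k\delta-\gamma$, the algorithm reads more than*
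$$s_0=\log\log m-2\log(k/\gamma)-2\epsilon-5$$
*bits. This remains true if only logs with at most $km$ users are allowed.*

**THEOREM 2.** *Let $A$ be $(\epsilon,\delta)$-differentially private on $\mathbb N^X$, and let $\kappa,\eta\in(0,1]$. There is a $((1+\kappa)\epsilon,\delta+\eta)$-differentially private algorithm $A'$ that is $\eta$-faithful to $A$ and never reads more than*
$$\log\log(|X|T)+O\big(\kappa^{-1}(\epsilon+\log(2/\eta))\big)$$
*bits. Every possible output of $A'(D)$ is a possible output of $A(D)$.*

Fix $\epsilon>0$, $\delta\in(0,1)$, $d$, and a positive multiple $K$ of $d$. Consider $(\epsilon,\delta)$-differentially private selectors that read at most $s$ bits. Let $p(m,s)$ be the supremum of those $p$ for which such a selector, on every log, publishes each query of frequency at least $K$ with probability at least $p$.

**Corollary 1.** *For every $\gamma\in(0,1)$ there is a constant $c$, independent of $m$, such that*
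$$c\le s\le\log\log m-c\ \Longrightarrow\ |p(m,s)-\min(1,K\delta/d)|\le\gamma,$$
$$s\ge\log\log m+c\ \Longrightarrow\ p(m,s)\ge p(m,\infty)-\gamma.$$

**THEOREM 3.** *Let $\epsilon,\eta\in(0,1]$. Let $A$ be $(\epsilon,0)$-differentially private on logs with at most $n$ users, with $Y$ finite. Let $N\ge\max(4,|X|\lceil\log(n+1)\rceil,\log|Y|,T)$ be an integer. On these logs there is a $(5\epsilon,0)$-differentially private algorithm that is $\eta$-faithful to $A$ and reads $O(\log\log N+\log\frac1{\epsilon\eta})$ bits in expectation.*

To obtain the claim about counts in Section 1.1, apply Theorem 3 to the geometric mechanism [9] with parameter $\epsilon/5$ and outputs truncated to $[0,dn]$. For fixed $d$ and $n\le2^m$ we can take $N=m^{O(1)}$. So $O(\log\log m)$ expected bits put each count within $\alpha=O(d/\epsilon)$ of the truth with probability $0.9$.

Conversely, given that accuracy, take the least $k$ with $kd>2\alpha$. Let $E_q$ say that the published count of $q$ exceeds $kd/2$. Theorem 1 with $\gamma=0.1$ gives $0.7\log\log m-O(1)$ expected bits once $n\ge km$.

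### 5.1 Proof Overview

Theorem 1 rests on Lemma 1. It lets us raise one count $k$ times, lowering another count each time so that the likely outputs barely change. Theorem 2 combines Lemmas 2 and 4. Lemma 3 is the main step towards both Lemma 4 and Theorem 3.

**Lemma 1.** Let $k,C\ge1$ be integers and $w=(2kC)^k$. Call $x\in\{0,\dots,k\}^{(k+1)w}$ *balanced* if each value occurs $w$ times. Give every pair $(x,i)$ with $x$ balanced and $x_i<k$ one of $C$ colors. *Link* $x$ and $x'$ if $x+e_i=x'+e_j$ for pairs $(x,i),(x',j)$ of the same color. Then there are a coordinate $i$ and a chain $x^0,\dots,x^k$ of successively linked vectors with $x^t_i=t$ for all $t$.

**Lemma 2.** Let $A$ be $(\epsilon,\delta)$-differentially private. Let $\kappa\in(0,1]$, $\beta\in(0,1/2]$ and $\epsilon'=(1+\kappa)\epsilon$. There are a random seed $\sigma$ and distributions $Q_D^\sigma$, supported within the support of $P_D$ and samplable with $\lceil(3+1/\kappa)\log(1/\beta)\rceil$ bits, such that for all neighbors $D,D'$,
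$$\|\mathbb E Q_D^\sigma-P_D\|_1\le5\beta,\qquad \mathbb E\sum_y\big(Q_D^\sigma(y)-e^{\epsilon'}Q_{D'}^\sigma(y)\big)_+\le\delta+10\beta e^{\epsilon'}.$$

**Lemma 3.** Let $\rho,\theta\in(0,1]$. Let $N\ge2$, $r\ge1$ and $L\ge8\ln(4N)/(\rho\theta)$ be integers, and put $B=4^L(N+1)^{2/\rho+r}$. There are *windows* $I_1,\dots,I_L\subseteq[N]$, with each coordinate in at most $2\rho L$ of them, that have the following property.

Let the table entries $F_j(v)$, for $j\in[L]$ and $v\in\{0,1\}^{I_j}$, be independent random variables. Let each $x\in\{0,1\}^N$ be declared *bad* or not as a function of $x$ and its $L$ entries $F_j(x|_{I_j})$. Suppose that whenever fewer than $\theta L$ of these entries are fixed arbitrarily, $x$ is bad with probability at most $1/(2B)$. Join bad points at distance at most $r$, and call the components *clusters*. Then for some values of the tables, every cluster has at most $B$ points within distance $r$ of it.

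**Lemma 4.** Let $\mu$ be a distribution on seeds and let $W\ge2$ be a power of two. Give each log at most $T'$ measurable functions from seeds to $[0,1]$. Lines 2–4 of Algorithm 1 can be set up to use $\log\log(|X|T')+O(\log W)$ bits and produce a seed $\sigma(D)$ such that:

(a) $|\mathbb E f(\sigma(D))-\mathbb E_\mu f|\le2/W$ for every function $f$ of $D$;

(b) on the same random bits, $\Pr[\sigma(D)\ne\sigma(D')]\le4/W$ for neighbors $D,D'$.

### 5.2 The Lower Bound

**Proof of Lemma 1.** Let $\mathcal X$ be the set of balanced vectors. Let $S_t(x)$ be the set of $i$ for which there is a linked chain $x^0,\dots,x^t=x$ with $x^{t'}_i=t'$ for all $t'\le t$. Put
$$a_t=(2kC)^{k-t},\qquad\mathcal X_t=\{x:|S_t(x)|\ge a_t\}.$$
Then $\mathcal X_0=\mathcal X$, and we must show that $\mathcal X_k$ is nonempty.

Fix $t<k$. Group the pairs $(x,i)$ with $i\in S_t(x)$ by their color and by $z=x+e_i$. In every such $z$, the value $t$ occurs $w-1$ times, $t+1$ occurs $w+1$ times, and each other value occurs $w$ times. There are $|\mathcal X|w/(w+1)$ such vectors, so there are at most $C|\mathcal X|$ groups.

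Suppose $(x,j)$ and $(x',i)$ are distinct members of a group. Then $i\ne j$, the vectors are linked, and $x_i=t+1$. Hence $i\in S_{t+1}(x)$. So if $(x,j)$ lies in a group of more than $a_{t+1}$ pairs, then $x\in\mathcal X_{t+1}$.

Every $x\in\mathcal X_t\setminus\mathcal X_{t+1}$ therefore has at least $a_t$ pairs in groups of size at most $a_{t+1}$. Counting these pairs gives
$$|\mathcal X_t\setminus\mathcal X_{t+1}|\le C|\mathcal X|\,a_{t+1}/a_t=|\mathcal X|/(2k).$$
Summing over $t$ gives $|\mathcal X_k|\ge|\mathcal X|/2$. □

**Proof of Theorem 1.** We may assume $s_0\ge0$. Put
$$H=\frac{\gamma\log m}{12e^\epsilon k^2},\qquad\eta=\frac{\gamma}{4k},\qquad H'=\frac{e^\epsilon H}{\eta}=\frac{\log m}{3k},\qquad C=4^{\lfloor H'\rfloor}.$$
Then $1\le2^{s_0}\le\gamma H/2$, so $\log m\ge24k^2$. It follows that $(k+1)(2k)^k\le m^{1/3}$. Also $C^k\le m^{2/3}$. Thus $(k+1)w\le m$, and we can identify the coordinates in Lemma 1 with distinct queries.

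A vector $x$ represents the log in which $x_i$ users each pose query $i$ exactly $d$ times. All logs used below have at most $km$ users.

*The coloring.* Let $h_x(y)=(P_x(y)-1/H)_+$, which is nonzero for at most $H$ outputs. Let $Y_z=\{y:P_z(y)\ge1/H'\}$, listed in a fixed order. For $z=x+e_i$, color $(x,i)$ by the vector
$$\big(\lfloor Hh_x(y)/\eta\rfloor\big)_{y\in Y_z},$$
padded with zeros to length $\lfloor H'\rfloor$. Its entries are nonnegative integers with sum at most $\lfloor H'\rfloor$. So there are at most $\binom{2\lfloor H'\rfloor}{\lfloor H'\rfloor}\le C$ colors.

*One link.* Let $x$ and $x'$ be linked through $z$. On $Y_z$ the functions $h_x$ and $h_{x'}$ differ by less than $\eta/H$, so $\sum_{y\in Y_z}(h_{x'}(y)-h_x(y))_+\le\eta$. The set $S=\operatorname{supp}h_{x'}\setminus Y_z$ has $P_z(S)\le H/H'=\eta e^{-\epsilon}$. Privacy then gives $P_{x'}(S)\le\eta+\delta$. Hence for every event $E$,
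$$h_{x'}(E)\le h_x(E)+\delta+2\eta.\tag{1}$$

*The chain.* Apply (1) along the chain of Lemma 1 with $E=E_i$. This gives $h_{x^k}(E_i)\le p_0+k\delta+\gamma/2$, and therefore
$$p_1\le P_{x^k}(E_i)\le p_0+k\delta+\gamma/2+\sum_y\min(P_{x^k}(y),1/H).$$
On $x^k$, at most $2^{s_0}$ outputs can be produced by reading at most $s_0$ bits. They contribute at most $2^{s_0}/H\le\gamma/2$ to the sum. The other outputs contribute at most the probability of reading more than $s_0$ bits. □

### 5.3 Moving Randomness into a Seed

**Proof of Lemma 2.** The seed consists of independent unit-rate Poisson processes $\Pi_y$ on $(0,\infty)$, one for each $y\in Y$. For a parameter $a\ge1$ define
$$\phi(u)=\min\big(1,(a/u)^{1+\kappa}\big),\qquad Z=\int_0^\infty\phi=a(1+1/\kappa),\qquad v_y(p)=\frac1Z\sum_{t\in\Pi_y}\phi(t/p),$$
with $v_y(0)=0$. The function $v_y$ is nondecreasing and satisfies
$$v_y(cp)\le c^{1+\kappa}v_y(p)\quad\text{for }c\ge1.\tag{2}$$
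By Campbell's formulas, $v_y(p)$ has mean $p$ and variance at most $p/Z$. Put $V_D(y)=v_y(P_D(y))$, so that $\mathbb EV_D=P_D$. We discard the null set of seeds on which some $V_D$ has zero or infinite mass.

For neighbors $D,D'$ let $\tilde p_y=\min(P_D(y),e^\epsilon P_{D'}(y))$. By (2), $v_y(\tilde p_y)\le e^{\epsilon'}V_{D'}(y)$. Hence
$$\mathbb E\sum_y(V_D(y)-e^{\epsilon'}V_{D'}(y))_+\le\sum_y\mathbb E[V_D(y)-v_y(\tilde p_y)]=\sum_y(P_D(y)-\tilde p_y)\le\delta.\tag{3}$$

It remains to round $V_D$. Take $a=\beta^{-2}$, so that $\mathbb E\big|\|V_D\|_1-1\big|\le Z^{-1/2}\le\beta$. Let $R=a\beta^{-1/\kappa}$ and $b=\lceil\log(R/\beta)\rceil$. Over all $y$, the expected number of points $t\in\Pi_y$ with $t\le RP_D(y)$ is $R$. The other points have expected total weight $Z^{-1}\int_R^\infty\phi\le\beta$. So rounding each $V_D(y)$ down to a multiple of $2^{-b}$ loses expected mass at most $R2^{-b}+\beta\le2\beta$.

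By a fixed rule, add or remove units of $2^{-b}$ within the support of $P_D$ until the mass is 1. This changes expected mass at most $3\beta$. The result $Q_D^\sigma$ can be sampled with $b$ bits, and $\mathbb E\|Q_D^\sigma-V_D\|_1\le5\beta$. Together with (3), this gives both claims. □

### 5.4 Letting the Log Choose the Seed

We use Shearer's inequality [4]: if $\mathcal Z$ is a finite set of strings and each coordinate lies in at least $c>0$ of the sets $I_j$, then $|\mathcal Z|^c\le\prod_j|\{x|_{I_j}:x\in\mathcal Z\}|$.

**Proof of Lemma 3.** *The windows.* Put each coordinate in each window independently with probability $\rho$. By the Chernoff bound, some coordinate lies in more than $2\rho L$ windows with probability at most $Ne^{-\rho L/3}<1/4$.

For $J\subseteq[L]$ with $|J|\ge\theta L$, call a coordinate *$J$-poor* if it lies in fewer than $\rho|J|/2$ of the windows indexed by $J$. This has probability at most $e^{-\rho|J|/8}\le1/(4N)$, independently across coordinates. So the probability that some such $J$ has $L$ poor coordinates is at most $2^LN^L(4N)^{-L}\le1/2$. Fix windows for which neither failure occurs.

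*Shadows are small.* Let $S$ be a nonempty set of at most $N+1$ points. Call window $j$ of $x$ *old* if $x|_{I_j}=x'|_{I_j}$ for some $x'\in S$. The *shadow* of $S$ is the set of points with at least $\theta L$ old windows. It contains $S$.

Consider the points of the shadow whose set of old windows is a given $J$, and delete the $J$-poor coordinates. By Shearer's inequality, at most $(|S|^{|J|})^{2/(\rho|J|)}=|S|^{2/\rho}$ strings remain. There are at most $2^L$ ways to restore the poor coordinates and at most $2^L$ choices of $J$. So the shadow has at most $4^L(N+1)^{2/\rho}$ points. A ball of radius $r$ has at most $(N+1)^r$ points, so at most $B$ points lie within distance $r$ of the shadow.

*Clusters lie in shadows.* Call $x_1,\dots,x_{N+1}$ a *witness* if each $x_{t+1}$ is outside the shadow of $\{x_1,\dots,x_t\}$ but within distance $r$ of it. This notion does not depend on the tables, and there are at most $2^NB^N$ witnesses.

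Reveal the entries of the points of a witness in order. At its turn, each point has fewer than $\theta L$ entries already revealed. So all the points are bad with probability at most $(2B)^{-(N+1)}$. By a union bound, for some tables no witness consists only of bad points.

Fix such tables, and start a sequence at any point of a cluster. While the cluster is not contained in the shadow of the sequence, connectivity provides a point of the cluster that is outside the shadow and within distance $r$ of it. Append that point. The sequence cannot reach length $N+1$. So the cluster lies in the shadow of at most $N$ points, which proves the lemma. □

**Proof of Lemma 4.** Fix $u$ and a box, and let $N=W|X|$. The encoding maps the logs of the box injectively into $\{0,1\}^N$, and maps neighbors to adjacent points. Points that encode no log have no functions.

Apply Lemma 3 with $\rho=\theta=1/W$ and $r=2W$, where $L$ is the least power of two that is at least $8W^2\ln(4N)$. Let $G\ge1$ be the least power of two with $LG\ge W^2\ln(4BT')$. Each table entry consists of $G$ independent seeds from $\mu$.

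Say that a list of $LG$ seeds *suits* $x$ if the average of each function of $x$ over the list is within $2/W$ of its mean under $\mu$. Declare $x$ bad if the seeds in its own entries do not suit it.

Fewer than $L/W$ fixed entries contribute less than $1/W$ to the deviation of an average. Applying Hoeffding's inequality to the other entries, $x$ is bad with probability at most
$$2T'e^{-2LG/W^2}\le1/(2B).$$
Fix tables as in Lemma 3. By the same estimate, a fresh random list suits all points within distance $r$ of a given cluster with probability at least $1/2$. Choose one such list as the patch of that cluster.

If $x$ and $x'$ are adjacent, all bad points within distance $W-1$ of either lie in one cluster. In particular, Line 4 is well defined. For every $u$ and $t$, it draws uniformly from a list that suits $x$. This proves (a).

Two neighbors can receive different seeds in only three ways:

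- They fall in different boxes. This has probability $1/W$.
- They share a box and exactly one is patched. Their distances to the bad set differ by at most 1, so this has probability at most $1/W$.
- They share a box, neither is patched, and $I_j$ contains the coordinate in which they differ. This has probability at most $2/W$.

This proves (b). Finally, $\ln B=O(W^2\log N)$, so $LG=O(W^4\log(NT'))$. The number of bits is $\log(W^2LG)\le\log\log(|X|T')+O(\log W)$. □

### 5.5 The Upper Bound and the Threshold

**Proof of Theorem 2.** Let $W$ be the least power of two that is at least $16e^{2\epsilon}/\eta$. Apply Lemma 2 with $\beta=1/W$. Then apply Lemma 4, giving $D$ the function $\sigma\mapsto\sum_yQ_D^\sigma(y)g(y)$ for each test $g$, and the function
$$f_{D'}(\sigma)=\sum_y\big(Q_D^\sigma(y)-e^{\epsilon'}Q_{D'}^\sigma(y)\big)_+$$
for each neighbor $D'$. Thus $T'=T+2|X|$.

Let $A'$ be Algorithm 1. Its support and number of bits are as claimed, and the mean of each test changes by at most $7/W\le\eta$. Whenever $\sigma(D)=\sigma(D')$, every event $S$ satisfies
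$$Q_D^{\sigma(D)}(S)\le e^{\epsilon'}Q_{D'}^{\sigma(D')}(S)+f_{D'}(\sigma(D)).$$
Taking expectations and using both parts of Lemma 4,
$$\Pr[A'(D)\in S]-e^{\epsilon'}\Pr[A'(D')\in S]\le\delta+\frac{10e^{\epsilon'}+2+4}{W}\le\delta+\eta.\qquad\square$$

**Proof of Corollary 1.** Apply Theorem 1 with $k=K/d$ and $p_0=0$, where $E_q$ is the event that $q$ is published. For $s\le s_0$ this gives $p(m,s)\le K\delta/d+\gamma$.

For the matching selector, choose each $\tau\in\{1,\dots,K\}$ with probability $2^{-s}\lfloor2^s\min(\delta/d,1/K)\rfloor$, and publish all queries of frequency at least $\tau$. With the remaining probability, publish nothing. One user changes the output for at most $d$ values of $\tau$, so the selector is $(0,\delta)$-differentially private. Hence $p(m,s)\ge\min(1,K\delta/d)-K2^{-s}$.

For the second implication, take a selector whose guarantee is within $\gamma/3$ of $p(m,\infty)$. Replace its output by the empty set with probability $\gamma/3$, which makes it $(\epsilon,(1-\gamma/3)\delta)$-differentially private. Apply Theorem 2 with the $m$ tests "$q$ is published", choosing $\kappa$ and $\eta$ so that
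$$e^{(1+\kappa)\epsilon}-e^\epsilon+\eta\le\gamma\delta/3.$$
The result is an $(\epsilon,\delta)$-differentially private selector with guarantee at least $p(m,\infty)-\gamma$. Since $|X|T\le(m+1)^{d+1}$, it reads $\log\log m+O(1)$ bits. □

### 5.6 Pure Privacy

When $\delta=0$, an output may never disappear between neighbors, so Lemma 4(b) is too weak. We instead assign one seed to each point so that whole balls contain few different seeds.

**Proof of Theorem 3.** Write each coordinate of a log in Gray code, in which consecutive integers differ in one bit. This embeds the logs in $\{0,1\}^N$ with neighbors adjacent.

*Parameters.* Put
$$\lambda=\Big\lceil\frac2\epsilon\ln\frac{4N(N+1)}\eta\Big\rceil,\qquad\Gamma=2\lambda\lceil32\ln(4N)+1\rceil,\qquad L=\lceil c_0\Gamma^2\ln N\rceil,$$
where $c_0$ is a large absolute constant. For $\ell\ge L/2$, a binomial variable $S\sim\mathrm{Bin}(\ell,1/2)$ and every integer $v$,
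$$\Pr[S\ge v-\Gamma]\le2\Pr[S\ge v+1]+1/(N+1).\tag{4}$$
Indeed, $S$ exceeds $\ell/2+\sqrt{\ell\ln(N+1)}$ with probability at most $1/(N+1)$. For $i\ge0$ up to that value,
$$\frac{\Pr[S=i]}{\Pr[S=i+\Gamma+1]}=\prod_{j=i}^{i+\Gamma}\frac{j+1}{\ell-j}\le\exp\Big(O\big(\Gamma(\sqrt{\ell\ln N}+\Gamma)/\ell\big)\Big)\le2.$$
Take the windows of Lemma 3 with $\theta=1/2$, $\rho=16\ln(4N)/L$ and $r=4\lambda$. Then $\ln B=O(L)$.

*Seeds.* Use $V_D$ from Section 5.3 with $\kappa=1$, so that $Z=2a$. This time put $Q_D^\sigma=V_D/\|V_D\|_1$. By (2), this is $(4\epsilon,0)$-differentially private for every fixed seed.

Consider the sum $Z^{-1}\sum_y\sum_{t\in\Pi_y}g(y)\phi(t/P_D(y))$, over $y$ in the support of $P_D$, for each test $g$ and for $g=1$. Consider also the sum with $g\phi$ replaced by $\phi\log(1/\phi)$, which has mean $\log e$. Call the seed *good* for $D$ if all these sums are within $\eta/8$ of their means. Every seed is good for a point that encodes no log.

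For a good seed, $Q_D^\sigma$ preserves the mean of each test to within $\eta/4$. Its entropy is at most that of a Poisson point drawn in proportion to its weight, namely
$$\log(Z\|V_D\|_1)+\frac{\sum\phi\log(1/\phi)}{Z\|V_D\|_1}\le\log a+4.$$
Before division by $Z$, each sum has terms in $[0,1]$ and mean at most $2Z$. By Bernstein's inequality for Poisson sums, a seed fails to be good for $D$ with probability at most $2(T+2)e^{-\eta^2a/150}$. Choose $a=O(\eta^{-2}L\log N)$ to make this at most $1/(2B(N+1)^{L+\lambda})$.

A random seed is now good throughout a given ball of radius $L+\lambda$ with probability at least $1/2$. So we can fix $N+1$ seeds that include such a seed for each of the $2^N$ balls.

*Scores.* Let each table entry consist of $N+1$ fair bits, one for each of these seeds. The *score* of $\sigma$ at $x$ is the sum of two terms:

- the distance from $x$ to the points where $\sigma$ is not good, capped at $L+\lambda+1$;
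- the sum of the bits for $\sigma$ in the $L$ entries of $x$.

The top score is at least $L+\lambda+1$, so a top seed at $x$ is good at all points within distance $\lambda$ of $x$. Scores change by at most $\Gamma/2$ over distance $\lambda$.

Put $h=\ln(4B)$ and $\Lambda=\lceil6(2h+1)\rceil$. Declare $x$ bad if more than $\Lambda$ scores at $x$ are within $\Gamma$ of the top.

We check the hypothesis of Lemma 3, which is trivial unless $N+1>\Lambda$. Once fewer than $L/2$ entries are fixed, the scores are independent shifted binomials that satisfy (4). Let $\nu(v)$ be the expected number of scores that are at least $v$, and take the largest integer $v$ with $\nu(v)\ge h$. The top score is below $v$ with probability at most $e^{-h}$. By (4), $\nu(v-\Gamma)\le2h+1$. By the Chernoff bound, $\Lambda$ scores reach $v-\Gamma$ with probability at most $2^{-\Lambda}\le e^{-h}$. So $x$ is bad with probability at most $1/(2B)$.

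*Patches.* Fix tables as in Lemma 3. A random seed is good at all points within distance $r$ of a given cluster with probability at least $1/2$. There are at most $2^N$ clusters, so some $N+1$ further seeds include such a patch for every cluster.

If $x$ is within distance $\lambda$ of a cluster, assign it the patch of that cluster. Otherwise assign it a top seed. In both cases the assigned seed is good within distance $\lambda$ of $x$.

The ball of radius $\lambda$ around any $x$ contains at most $\Lambda+1$ assigned seeds. Indeed, its patched points all use the same cluster, because $r=4\lambda$. If $x$ is bad, the whole ball is patched. Otherwise every top seed in the ball scores within $\Gamma$ of the top at $x$, and there are at most $\Lambda$ of those.

*The algorithm.* Let $\Delta_\sigma(x)$ be the distance from $x$ to the points assigned $\sigma$, capped at $\lambda$. Choose one of the $2N+2$ seeds with probability proportional to $e^{-\epsilon\Delta_\sigma(x)/2}$, and output a sample from $Q_D^\sigma$. The choice of seed is the exponential mechanism [15], so the total privacy parameter is $\epsilon+4\epsilon$.

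The seed assigned to $x$ has weight 1. So the seeds not assigned anywhere in the ball of radius $\lambda$ around $x$ have total probability at most $(2N+2)e^{-\epsilon\lambda/2}\le\eta/(2N)$. All other seeds are good for $x$, so the algorithm is $\eta$-faithful. The entropy of its output is at most
$$1+\log(\Lambda+1)+\log a+4+\frac{\eta}{2N}\log|Y|=O\Big(\log\log N+\log\frac1{\epsilon\eta}\Big).$$
By Knuth and Yao [12], any distribution can be sampled exactly with an expected number of bits at most its entropy plus 2. □

## 6. CONCLUSIONS

For fixed parameters, and up to an arbitrarily small loss, $\log\log m+O(1)$ random bits can replace the independent noise of [13]. A constant number fewer leaves essentially nothing better than one shared threshold.

Corollary 1 holds $\delta$ fixed while the logs grow, so it lies outside the common rule that $\delta$ should be below one over the number of users. Under that rule, a simpler bound of $\log(1/\delta)$ worst-case bits dominates on our hard logs. With fewer bits, every possible output has probability above $\delta$, so it is possible on every neighbor and hence on the empty log. Our bounds on the expected number of bits for counts do not have this limitation, since they hold at $\delta=0$.

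We leave open the leading constant in Theorem 3, and whether efficient algorithms can attain these bounds.

## REFERENCES

[1] V. Balcer and S. Vadhan. Differential privacy on finite computers. *ITCS*, 2018.

[2] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.

[3] C. Canonne, F. Su, and S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.

[4] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.

[5] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

[6] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[7] S. Ghentiyala. Efficient derandomization of differentially private counting queries. arXiv:2510.16959, 2025.

[8] S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.

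[9] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

[10] S. Gopi, P. Gulhane, J. Kulkarni, J. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. *ICML*, 2020.

[11] N. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.

[12] D. Knuth and A. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.

[13] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.

[14] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[16] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

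[17] N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
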